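# A SHORT PROOF OF STRONG CONVERGENCE FOR A SELF-ADAPTIVE INERTIAL ALGORITHM FOR SPLIT VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Alakoya, Jolaoso and Mewomo. Their algorithm approximates, in real Hilbert spaces, a common solution of a split variational inclusion problem and the fixed point problem for a quasi-nonexpansive mapping $S$ with $I-S$ demiclosed at zero. We show directly that every sufficiently late step either ends in a prescribed ball about the solution or reduces the distance to it by an explicit factor. The proof needs no preliminary boundedness lemma and no convergence lemma for real sequences. The usual stepsize condition $\inf_n\rho_n(4-\rho_n)>0$ is weakened to $\alpha_n/(\rho_n(4-\rho_n))\to0$, where $\alpha_n$ is the viscosity parameter. An example shows that boundedness of this ratio is not enough.

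*2020 Mathematics Subject Classification.* Primary: 47H10, 47J25; Secondary: 65J15.

*Key words and phrases.* Split variational inclusion, quasi-nonexpansive mapping, viscosity method, self-adaptive stepsize, strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone. The Split Variational Inclusion Problem (SVIP), which goes back to Moudafi [17], asks for a point of
$$
\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.
$$
We add a fixed point constraint and seek a point of $\mathcal F=\Gamma\cap F(S)$, where $F(S)$ is the fixed point set of a mapping $S:H_1\to H_1$.

Byrne et al. [7] solved the SVIP by a resolvent iteration whose stepsize depends on $\|A\|$. For nonexpansive $S$, Wangkeeree et al. [21] combined this iteration with the viscosity method of Moudafi [16] and Marino and Xu [15]. Tang [20] removed the dependence on $\|A\|$ by a stepsize of the kind used by López et al. [12] and Moudafi and Thakur [18]. Long et al. [11] studied an inertial viscosity scheme.

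Alakoya, Jolaoso and Mewomo [1] brought these techniques together in Algorithm 3.1 below. Their main result, [1, Theorem 3.5], asserts strong convergence to a distinguished point $\hat x\in\mathcal F$ when $S$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and the parameters are suitably chosen. The proof has four stages. It establishes boundedness through a lemma of Maingé [13], derives a long recursion for $\|x_n-\hat x\|^2$, analyses certain subsequences, and then applies a lemma of Saejung and Yotkaew [19].

General theorems for related iterations are also available, such as that of Aoyama and Kohsaka [3]. They can make individual proofs short, as in Aoyama [2], but the work then lies in the general theorem. Aoyama and Toyoda [4], for example, first prove boundedness and then pass to the limit twice, once with Maingé's subsequence lemma [14] and once with Xu's lemma [22]. The recent treatment of Halpern's method in $\mathbb R^n$ by Barros et al. [5] uses a scalar lemma whose proof handles the lower and upper limits separately.

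Our purpose is to prove the theorem of [1] without this machinery. Under Conditions A and B of Section 3, we find $\eta>0$ such that, for every $\varepsilon>0$,
$$
\|x_{n+1}-\hat x\|\le\max\{\varepsilon,\ (1-\eta\alpha_n)\|x_n-\hat x\|\}\qquad\text{for all large }n. \tag{1}
$$
Since $\sum\alpha_n=\infty$, convergence follows at once. To prove (1), we pair one triangle-inequality estimate with the unit vector in the direction of $x_{n+1}-\hat x$. At the indices where (1) fails, this gives a single inequality, (15), which first bounds the iterates and then yields a contradiction. There is one passage to a weak limit and no division into cases.

Conditions A and B are implied by the hypotheses of [1] in their intended form, which includes $\beta k<\mu$ and $\inf_n\rho_n(4-\rho_n)>0$. Remark 1 explains the misprints involved.

Several ideas used here are old. Recursions of the form (1) come from Dvoretzky's work on stochastic approximation [10]; see also Derman and Sacks [8]. Related descent arguments for quasi-nonexpansive mappings appear in Yamada and Ogura [23]. Examining the indices at which the distance fails to decrease is the idea behind [14, 19]. Lemma 3.2 is the standard analysis of the stepsize, as in [12, 18, 20] and [1, (11)]. Our contribution is the direct proof of (1) in Lemma 3.3.

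## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $S:H\to H$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. A bounded linear operator $G$ on $H$ is *strongly positive* with coefficient $\mu>0$ if $\langle Gx,x\rangle\ge\mu\|x\|^2$ for all $x$.

Besides Banach's contraction principle and the weak sequential compactness of closed balls, we use the following standard facts; see [6], and [9] for the first.

**(P1)** The fixed point set of a quasi-nonexpansive mapping on $H$ is closed and convex.

**(P2)** The metric projection onto a nonempty closed convex set $C$ satisfies $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,z-p\rangle\le0$ for all $z\in C$.

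**(P3)** Let $B$ be maximal monotone and $\lambda>0$. The resolvent $J=J^B_\lambda=(I+\lambda B)^{-1}$ is single-valued and defined on all of $H$, with $(x-Jx)/\lambda\in B(Jx)$ and $F(J)=B^{-1}(0)$. If $y_n\in Bx_n$, $x_n\rightharpoonup x$ and $y_n\to0$, then $0\in Bx$.

If $0\in Bp$, monotonicity gives $\langle x-Jx,Jx-p\rangle\ge0$. This can be written in either of the forms
$$
\langle x-Jx,x-p\rangle\ge\|x-Jx\|^2,\qquad \|Jx-p\|^2+\|x-Jx\|^2\le\|x-p\|^2. \tag{2}
$$
We also use the identity
$$
\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{3}
$$
Finally, if $G$ is strongly positive with coefficient $\mu$ and $s,t>0$, then
$$
\|tI-sG\|\le t-s\mu+\frac{s^2\|G\|^2}{2t}. \tag{4}
$$
Indeed, for $\|x\|=1$ and $y=tx-sGx$, we have $2t\|y\|\le t^2+\|y\|^2\le2t^2-2ts\mu+s^2\|G\|^2$.

## 3. Main result

We make the following assumptions.

**Condition A.**

- (A1) $\mathcal F=\Gamma\cap F(S)\neq\emptyset$.
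- (A2) $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.
- (A3) $B_1$ and $B_2$ are maximal monotone.
- (A4) $S:H_1\to H_1$ is quasi-nonexpansive, and $I-S$ is demiclosed at zero.
- (A5) $G:H_1\to H_1$ is bounded, linear and strongly positive with coefficient $\mu$.
- (A6) $f:H_1\to H_1$ is a contraction with constant $k\in(0,1)$, and $0<\beta<\mu/k$.

**Condition B.**

- (B1) $0<\rho_n<4$ and $\alpha_n/(\rho_n(4-\rho_n))\to0$.
- (B2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.
- (B3) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (B4) $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.
- (B5) $\inf_n\lambda_n>0$; for instance, $\lambda_n\equiv\lambda>0$.

By (B3), condition (B1) holds whenever $\inf_n\rho_n(4-\rho_n)>0$.

**Algorithm 3.1** ([1]).

**Step 0.** Choose $x_0,x_1\in H_1$ and put $n=1$.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put
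$$
v_n=(I-J^{B_2}_{\lambda_n})Aw_n,\qquad d_n=\|A^*v_n\|^2+\|(I-J^{B_1}_{\lambda_n})w_n\|^2 .
$$
Let $\tau_n=\rho_n\|v_n\|^2/(2d_n)$ if $d_n\ne0$, and $\tau_n=0$ otherwise. Put
$$
q_n=w_n-\tau_nA^*v_n,\qquad u_n=J^{B_1}_{\lambda_n}q_n .
$$

**Step 3.** Put
$$
x_{n+1}=\alpha_n\beta f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nG\big)Su_n .
$$
Increase $n$ by one and repeat from Step 1.

Conditions A and B are in force in the two lemmas below. We begin by identifying the limit. By (P1), (P3) and (2), the set $\mathcal F=F(S)\cap F(J_1^{B_1})\cap A^{-1}(F(J_1^{B_2}))$ is closed and convex. By (P2), for every $s>0$ the fixed points of $P_{\mathcal F}(I-sG+s\beta f)$ are exactly the points $\hat x\in\mathcal F$ satisfying
$$
\langle\beta f(\hat x)-G\hat x,\ z-\hat x\rangle\le0\qquad\text{for all }z\in\mathcal F. \tag{5}
$$
By (4), this mapping has Lipschitz constant at most $1-s(\mu-\beta k)+s^2\|G\|^2/2$, which is less than $1$ for small $s$. Hence (5) has exactly one solution $\hat x\in\mathcal F$. Taking $s=1$ shows that $\hat x$ is the unique fixed point of $P_{\mathcal F}(I-G+\beta f)$.

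The first lemma concerns Step 2.

**Lemma 3.2.** *Let $\delta_n=\|w_n-\hat x\|^2-\|u_n-\hat x\|^2$. Then $\delta_n\ge0$ for all $n$. If $w_n\rightharpoonup z$ and $\delta_n=O(\alpha_n)$ along a subsequence, then $u_n-w_n\to0$ along that subsequence, and $z\in\Gamma$.*

*Proof.* By (2),
$$
\langle A^*v_n,w_n-\hat x\rangle=\langle v_n,Aw_n-A\hat x\rangle\ge\|v_n\|^2. \tag{6}
$$
In particular $d_n=0$ forces $v_n=0$, so $2\tau_nd_n=\rho_n\|v_n\|^2$ for every $n$. With $\sigma_n=\tau_n\|v_n\|^2/(2\rho_n)$, this gives
$$
\|q_n-w_n\|^2\le\tau_n^2d_n=\rho_n^2\sigma_n,\qquad \|v_n\|^4=4d_n\sigma_n. \tag{7}
$$
By (2), (6) and (7),
$$
\|u_n-\hat x\|^2+\|q_n-u_n\|^2\le\|q_n-\hat x\|^2\le\|w_n-\hat x\|^2-4\rho_n\sigma_n+\rho_n^2\sigma_n,
$$
that is,
$$
\delta_n\ge\|q_n-u_n\|^2+\rho_n(4-\rho_n)\sigma_n\ge0. \tag{8}
$$

Now work along the given subsequence. By (8), (B1) and (B3), we have $q_n-u_n\to0$ and $\sigma_n\to0$. By (2), $d_n\le(\|A\|^4+1)\|w_n-\hat x\|^2$, which is bounded. So (7) gives $q_n-w_n\to0$ and $v_n\to0$. Thus $u_n-w_n\to0$, $u_n\rightharpoonup z$ and $Aw_n-v_n\rightharpoonup Az$. Since
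$$
\frac{q_n-u_n}{\lambda_n}\in B_1u_n,\qquad \frac{v_n}{\lambda_n}\in B_2(Aw_n-v_n), \tag{9}
$$
(B5) and (P3) give $0\in B_1z$ and $0\in B_2(Az)$. $\square$

The second lemma is estimate (1). Write
$$
r_n=\|x_n-\hat x\|,\qquad e_n=\|w_n-x_n\|,\qquad b=\beta f(\hat x)-G\hat x,\qquad \eta=\frac{\mu-\beta k}{3}>0 .
$$
Condition (B4) says that $e_n/\alpha_n\to0$.

**Lemma 3.3.** *For each $\varepsilon>0$, we have $r_{n+1}\le\max\{\varepsilon,(1-\eta\alpha_n)r_n\}$ for all sufficiently large $n$.*

*Proof.* By (B2), (B3) and (4), we may restrict attention to $n$ so large that $\beta_n\in(0,1)$, $\eta\alpha_n<1$ and
$$
\|(1-\beta_n)I-\alpha_nG\|\le1-\beta_n-\alpha_n(\mu-\eta)\le1. \tag{10}
$$
By (A4) and Lemma 3.2,
$$
\|Su_n-\hat x\|^2\le\|u_n-\hat x\|^2\le(r_n+e_n)^2-\delta_n\le(r_n+e_n)^2. \tag{11}
$$
Step 3 can be written as
$$
x_{n+1}-\hat x-\alpha_nb=\alpha_n\beta\big(f(x_n)-f(\hat x)\big)+\beta_n(x_n-\hat x)+\big((1-\beta_n)I-\alpha_nG\big)(Su_n-\hat x). \tag{12}
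$$
The triangle inequality, (10) and (11) therefore give
$$
\|x_{n+1}-\hat x-\alpha_nb\|\le(1-2\eta\alpha_n)r_n+e_n. \tag{13}
$$

Suppose the lemma is false for some $\varepsilon>0$. Then there is an infinite set $N$ of indices $n$ with
$$
r_{n+1}>\varepsilon\qquad\text{and}\qquad r_{n+1}>(1-\eta\alpha_n)r_n. \tag{14}
$$
For the rest of the proof $n\in N$, and all bounds and limits are taken along $N$.

Pair the vector in (13) with the unit vector $(x_{n+1}-\hat x)/r_{n+1}$. By the Cauchy–Schwarz inequality,
$$
r_{n+1}-\alpha_n\frac{\langle b,x_{n+1}-\hat x\rangle}{r_{n+1}}\le(1-2\eta\alpha_n)r_n+e_n .
$$
Using (14) and dividing by $\alpha_n$, we obtain
$$
\eta\,r_n\le\frac{e_n}{\alpha_n}+\frac{\langle b,x_{n+1}-\hat x\rangle}{r_{n+1}}. \tag{15}
$$

The right side of (15) is at most $e_n/\alpha_n+\|b\|$. Hence $x_n$ is bounded along $N$, and so are $f(x_n)$ and, by (11), $Su_n$. Passing to an infinite subset of $N$, we may assume $x_n\rightharpoonup z$, and then also $w_n\rightharpoonup z$. Step 3 now gives
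$$
x_{n+1}=\beta_nx_n+(1-\beta_n)Su_n+O(\alpha_n). \tag{16}
$$
Using (14), then (16) with (3), and then (11), we find
$$
\begin{aligned}
(1-2\eta\alpha_n)r_n^2\le r_{n+1}^2
&=\beta_nr_n^2+(1-\beta_n)\|Su_n-\hat x\|^2-\beta_n(1-\beta_n)\|Su_n-x_n\|^2+O(\alpha_n)\\
&\le r_n^2-(1-\beta_n)\big(\delta_n+\beta_n\|Su_n-x_n\|^2\big)+O(\alpha_n).
\end{aligned}
$$
By (B2), it follows that $\delta_n=O(\alpha_n)$ and $Su_n-x_n\to0$. Lemma 3.2 gives $z\in\Gamma$ and $u_n-w_n\to0$. Hence $u_n\rightharpoonup z$ and $u_n-Su_n\to0$, so $z\in\mathcal F$ by (A4).

By (16), $x_{n+1}-x_n\to0$. Therefore $\langle b,x_{n+1}-\hat x\rangle\to\langle b,z-\hat x\rangle$, and this limit is nonpositive by (5). Since $r_{n+1}>\varepsilon$, the right side of (15) has nonpositive upper limit, so $r_n\to0$. But then $r_{n+1}\le r_n+\|x_{n+1}-x_n\|\to0$, contradicting (14). $\square$

Strong convergence now follows by iteration.

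**Theorem 3.4.** *Let $H_1,H_2$ be real Hilbert spaces and assume Conditions A and B. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $\hat x\in\mathcal F$ with $\hat x=P_{\mathcal F}(I-G+\beta f)(\hat x)$.*

*Proof.* Let $\varepsilon>0$. Choose $m$ such that $\eta\alpha_n<1$ and the inequality of Lemma 3.3 holds for all $n\ge m$. By induction,
$$
r_{n+1}\le\max\Big\{\varepsilon,\ r_m\prod_{j=m}^n(1-\eta\alpha_j)\Big\}\qquad(n\ge m).
$$
The product tends to $0$ because $\sum\alpha_j=\infty$. Hence $r_n\le\varepsilon$ for all large $n$. $\square$

**Remark 1.** The copy of [1] that we consulted has misprints in its hypotheses.

- In (A4), $S$ is written as a mapping into $H_2$. The theorem itself has $S:H_1\to H_1$.
- The bound on $\beta$ appears in several inconsistent forms, including $\beta<k/2$. We use the Marino–Xu bound $\beta<\mu/k$, which appears in [1, Corollary 1 and Remark 2] with the contraction constant written as $\alpha$.
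- In (B1), one reads $\inf(4-\rho_n)>0$. The proof of [1, Lemma 3.4] requires $\inf\rho_n(4-\rho_n)>0$.

Section 5 shows that the statement is false if either of the last two misprints is taken literally. With these corrections, Theorem 3.4 contains [1, Theorem 3.5]. It does not require $\|G\|=1$, self-adjointness of $G$, or boundedness of $\{\theta_n\}$.

**Remark 2.** In [1, Lemma 3.4], the relation $Su_n-x_n\to0$ along a subsequence is inferred from $\|Su_n-p\|-\|x_n-p\|\to0$. That inference needs further justification, since distinct points can be equally far from $p$. Above, the relation comes from the last term of identity (3).

## 4. Applications

The two applications in [1] follow by specializing the resolvents. In both, we assume (A2), (A4)–(A6) and Condition B.

### 4.1. Split feasibility problem

**Corollary 4.1.** *Let $C\subset H_1$ and $D\subset H_2$ be closed and convex, and suppose that $\Omega=C\cap A^{-1}(D)\cap F(S)\neq\emptyset$. Then Algorithm 3.1, with $P_C$ and $P_D$ in place of the two resolvents, converges strongly to the unique fixed point of $P_\Omega(I-G+\beta f)$.*

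*Proof.* The normal cone operators of $C$ and $D$ are maximal monotone. Their zero sets are $C$ and $D$, and their resolvents are $P_C$ and $P_D$ [6]. Apply Theorem 3.4. $\square$

### 4.2. Split minimization problem

**Corollary 4.2.** *Let $\varphi_i:H_i\to\mathbb R\cup\{+\infty\}$, $i=1,2$, be proper, convex and lower semicontinuous, and suppose that $\Omega=\operatorname{argmin}\varphi_1\cap A^{-1}(\operatorname{argmin}\varphi_2)\cap F(S)\ne\emptyset$. Then Algorithm 3.1, with $\operatorname{prox}_{\lambda_n\varphi_i}$ in place of $J^{B_i}_{\lambda_n}$, converges strongly to the unique fixed point of $P_\Omega(I-G+\beta f)$.*

*Proof.* The subdifferential $\partial\varphi_i$ is maximal monotone. Its zero set is $\operatorname{argmin}\varphi_i$, and its resolvent with parameter $\lambda_n$ is $\operatorname{prox}_{\lambda_n\varphi_i}$ [6]. Apply Theorem 3.4. $\square$

## 5. Examples

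Two exact computations show the role of (B1) and (A6).

**Example 5.1** (A bounded ratio in (B1) is not enough). Let $H_1=H_2=\mathbb R$, $A=G=S=I$ and $B_1=0$, and let $B_2$ be the normal cone operator of $\{0\}$. Then $J^{B_1}_\lambda=I$, $J^{B_2}_\lambda=0$ and $\mathcal F=\{0\}$. Take $f\equiv5$, $k=1/2$, $\beta=1/5$, $\mu=1$ and, for $n\ge1$,
$$
\theta_n=0,\qquad\lambda_n=1,\qquad\beta_n=\frac12,\qquad\alpha_n=\frac1{n+3},\qquad\rho_n=\frac4{n+1}.
$$
All conditions except (B1) hold. Moreover $\inf_n(4-\rho_n)=2$ and $\alpha_n/(\rho_n(4-\rho_n))\to1/16$. If $x_n=1/2$, then $\tau_n=\rho_n/2$ and $u_n=\frac{n-1}{2(n+1)}$, so
$$
x_{n+1}=\frac1{n+3}+\frac14+\frac{n+1}{2(n+3)}\cdot\frac{n-1}{2(n+1)}=\frac12 .
$$
The sequence started at $x_1=1/2$ therefore stays at $1/2\notin\mathcal F$.

**Example 5.2** (Equality cannot be allowed in $\beta k<\mu$). Let $H_1=H_2=\mathbb R^2$, $A=S=I$ and $B_1=B_2=0$, so that $\mathcal F=\mathbb R^2$. Take $G=\operatorname{diag}(1,1/10)$, $f(x)=x/2+(0,1)$, $k=1/2$ and $\beta=1/5$. Then $\|G\|=1$, $\beta<k/2$ and $\beta k=\mu=1/10$. The equation defining $\hat x$ becomes $G\hat x=\beta f(\hat x)$. Its second coordinate reduces to $0=1/5$, so no such point exists.

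## 6. Conclusion

Under Conditions A and B, strong convergence of the algorithm of [1] follows from the standard stepsize estimate and the one-step bound (1). Inequality (15) supplies both the boundedness needed to take a weak limit and the final contradiction. This removes the separate boundedness lemma, the long recursion for squared distances, and both lemmas on real sequences used in [1]. The same argument allows $\rho_n$ to approach $0$ or $4$, provided $\alpha_n=o(\rho_n(4-\rho_n))$.
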